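# A short proof of Ramana's exact duality theorem for semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ramana's extended dual of a feasible semidefinite program has no duality gap, and attains its value when that value is finite. We give a short proof of this theorem in its original form: for a program in $m$ variables, $m-1$ levels of auxiliary matrices close the gap, and $m$ levels give attainment. The proof has three steps. (i) The dual with $k$ levels is the ordinary Lagrangian dual of the program restricted to an affine subspace $A_k$. (ii) If the primal value is finite and $A_{k+1}=A_k$, one separating hyperplane gives an optimal dual solution. (iii) The subspaces $A_k$ can shrink at most $m$ times. Only the separation theorem and elementary linear algebra are used. We also recover Ramana's theorem of the alternative, and show that neither number of levels can be lowered in general.

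*Keywords:* Semidefinite programming; Strong duality; Ramana's dual; Separating hyperplanes

## 1. Introduction

### 1.1. The problem

Let $m,n\ge 1$, let $Q_0,\dots,Q_m$ be real symmetric $n\times n$ matrices, and let $c\in\mathbb R^m$. The primal program is

$$\sup\ c^{\mathrm T}x\quad\text{s.t.}\quad Q(x):=Q_0-\sum_{i=1}^m x_iQ_i\succeq 0. \tag{P}$$

Its Lagrangian dual may have a larger value than (P), or may fail to attain its value. Ramana [8] constructed an explicit semidefinite program of polynomial size that has neither defect when (P) is feasible and bounded. Our purpose is to give a simpler proof of his theorem, which is stated in Section 1.4. The whole proof is in Sections 2.2–2.5.

### 1.2. Notation

We write $G$ for the feasible set of (P) and $\alpha$ for its optimal value. Thus $\alpha$ is finite exactly when (P) is feasible and bounded.

The real $n\times n$ matrices form the space $\mathcal M_n$, with inner product $X\bullet Y=\sum_{i,j}X_{ij}Y_{ij}$ and norm $\|\cdot\|$. The symmetric ones form the subspace $\mathcal S_n$. For $X\in\mathcal M_n$ put

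$$Q^*(X)=(Q_i\bullet X)_{i=1}^m,\qquad Q^\#(X)=(Q_i\bullet X)_{i=0}^m,$$

and define the affine function

$$\ell_X(x)=Q(x)\bullet X=Q_0\bullet X-x^{\mathrm T}Q^*(X).$$

Note that $Q^\#(X)=0$ if and only if $\ell_X$ is identically zero.

### 1.3. On the earlier proofs

#### 1.3.1. The proof by polars

Ramana [8] translates a feasible point to the origin and computes the polar of $G$. The main work is to show that a certain approximation to the polar is closed. This uses normalized unbounded sequences and an induction on $n$, inside a dimension count in $\mathbb R^m$. Attainment then needs a separate homogenization argument.

#### 1.3.2. The proofs by facial reduction

Ramana, Tunçel and Wolkowicz [9] and Pataki [6] derive the dual from the facial reduction of Borwein and Wolkowicz [1]. Luo, Sturm and Zhang [5] give another proof and study the dual process, conic expansion.

The simplest treatments we know are those of Lourenço and Pataki [4] and Pataki [7]. Both proceed as follows.

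1. They construct a sequence of certificates for a feasible matrix of maximum rank, changing coordinates at each step to obtain a block normal form.
2. They check that the extended dual is invariant under these changes.
3. They apply strong duality under Slater's condition to obtain an intermediate exact dual.
4. They assemble a solution of the extended dual from the certificates and a solution of the intermediate dual.

Their main theorems concern variants of the dual that have tangent space constraints, with $n$ levels in [4] and $n-1$ levels in [7].

#### 1.3.3. What is borrowed and what is new

The proof below needs no matrix of maximum rank, normal form, invariance check or intermediate dual. It proves no closedness statement and invokes no duality theorem. It treats Ramana's original constraints, with his counts $m$ and $m-1$.

Several ingredients are known.

- The statements in Lemma 3 and the idea of counting dimensions in $\mathbb R^m$ are Ramana's. When $0\in G$, our $A_k$ is the orthogonal complement of his subspace $Q^*(\mathcal W_k)$.
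- Klep and Schweighofer [3] construct a different exact dual, based on sums of squares. They read dual constraints as identities between affine functions modulo implied equations, and they factor out the common kernel of the matrices $Q(x)$. We use both ideas.
- The separation in Lemma 5 follows the textbook proof of Slater's theorem [2, Section 5.3.2]. A degenerate multiplier in that argument is what facial reduction calls a reducing certificate.

Our contribution is to combine these so that a single separation suffices. We first let the subspaces $A_k$ stabilize, and then separate within the matrices supported on the column span of $Q(A_k)$. There, rank-one matrices rule out a degenerate multiplier immediately.

### 1.4. The dual and the theorem

Put $\mathcal W_0=\{0\}$ and

$$\mathcal W_{k+1}=\{W\in\mathcal M_n \mid WW^{\mathrm T}\preceq U\text{ and }Q^\#(U+V)=0\text{ for some }U\in\mathcal S_n,\ V\in\mathcal W_k\}.$$

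The dual with $k$ levels is

$$\inf\ Q_0\bullet(U+W)\quad\text{s.t.}\quad Q^*(U+W)=c,\quad U\succeq0,\quad W\in\mathcal W_k. \tag{$\mathrm D_k$}$$

This is a semidefinite program. Indeed, $W\in\mathcal W_k$ means that $W=W_k$ in some solution of

$$W_0=0,\qquad Q^\#(U_i+W_{i-1})=0,\qquad \begin{bmatrix}I&W_i^{\mathrm T}\\ W_i&U_i\end{bmatrix}\succeq0\qquad(i=1,\dots,k).$$

In [8], $(\mathrm D_m)$ is called ELSD and $(\mathrm D_{m-1})$ is called Weak-ELSD.

**Theorem 1** (Ramana [8, Theorem 6]). *Let $k\in\{m-1,m\}$.*

(i) *If $x\in G$ and $(U,W)$ is feasible for $(\mathrm D_k)$, then $c^{\mathrm T}x\le Q_0\bullet(U+W)$.*

(ii) *If (P) is feasible, then $\alpha$ is finite if and only if $(\mathrm D_k)$ is feasible.*

(iii) *If (P) and $(\mathrm D_k)$ are feasible, then (P), $(\mathrm D_{m-1})$ and $(\mathrm D_m)$ have the same optimal value.*

(iv) *If $\alpha$ is finite, then $(\mathrm D_m)$ attains the value $\alpha$.*

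## 2. Proof of the theorem

### 2.1. Outline

Each $W\in\mathcal W_k$ gives an equation $\ell_W(x)=0$ that holds on $G$. These equations define the affine subspace $A_k$. Separation on $A_k$ produces either an optimal dual solution or a new equation at level $k+1$. The second outcome is impossible once $A_{k+1}=A_k$.

### 2.2. Three standard facts

**Proposition 2.**

(i) *If $C$ and $C'$ are disjoint nonempty convex sets in a finite-dimensional Euclidean space, then some nonzero $z$ in that space satisfies $\langle z,a\rangle\le\langle z,b\rangle$ for all $a\in C$ and $b\in C'$.*

(ii) *Let $L$ be a linear space of affine functions on $\mathbb R^m$ whose common zero set $A$ is nonempty. Then $L$ contains every affine function that vanishes on $A$.*

(iii) *If $S\succeq0$ and $WW^{\mathrm T}\preceq U$, then $S\bullet U=0$ implies $S\bullet W=0$.*

**Proof.** Part (i) is the separation theorem [10, Theorem 11.3]. With the origin placed in $A$, part (ii) is the identity $L^{\perp\perp}=L$. For (iii), recall that two positive semidefinite matrices have a nonnegative inner product. Hence $\|S^{1/2}W\|^2=S\bullet WW^{\mathrm T}\le S\bullet U=0$, so $SW=0$ and $S\bullet W=\operatorname{Tr}(SW)=0$. □

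### 2.3. Weak duality

Let $L_k=\{\ell_W\mid W\in\mathcal W_k\}$. The definition of $\mathcal W_{k+1}$ reads

$$W\in\mathcal W_{k+1}\iff WW^{\mathrm T}\preceq U\ \text{ for some $U\in\mathcal S_n$ with }-\ell_U\in L_k. \tag{1}$$

We call such a $U$ a *witness* for $W$. By comparing coefficients, a pair $U\succeq0$, $W\in\mathcal W_k$ is feasible for $(\mathrm D_k)$ with objective value $\beta$ if and only if

$$c^{\mathrm T}x+\ell_U(x)+\ell_W(x)=\beta\qquad\text{for all }x\in\mathbb R^m. \tag{2}$$

When such a pair exists, we say that $(\mathrm D_k)$ *takes the value* $\beta$.

**Lemma 3.** *The sets $\mathcal W_k$ form an increasing sequence of linear subspaces, and every function in $L_k$ vanishes on $G$.*

**Proof.** The sequence increases because $\mathcal W_0\subseteq\mathcal W_1$ and the recursion (1) preserves inclusions. The other two assertions are clear for $k=0$. Assume them for $k$, and let $W,W'\in\mathcal W_{k+1}$ have witnesses $U,U'$. For real $a,b$, adding $(aW-bW')(aW-bW')^{\mathrm T}\succeq0$ shows that

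$$(aW+bW')(aW+bW')^{\mathrm T}\preceq 2a^2WW^{\mathrm T}+2b^2W'W'^{\mathrm T}\preceq 2a^2U+2b^2U'.$$

Since $L_k$ is a linear space, the last matrix is a witness for $aW+bW'$. Finally, for $x\in G$ we have $\ell_U(x)=0$ by induction, so $\ell_W(x)=0$ by Proposition 2(iii). □

**Proof of Theorem 1(i).** At a point $x\in G$ we have $\ell_U(x)\ge0$ and $\ell_W(x)=0$. So (2) gives $c^{\mathrm T}x\le\beta$. This holds for every $k\ge0$. □

### 2.4. A chain of affine subspaces

Assume that $G\neq\emptyset$, and let $A_k$ be the common zero set of $L_k$. By Lemma 3, these affine subspaces satisfy

$$\mathbb R^m=A_0\supseteq A_1\supseteq A_2\supseteq\cdots\supseteq G. \tag{3}$$

**Lemma 4.** *Suppose that $G\ne\emptyset$.*

(i) *$W\in\mathcal W_{k+1}$ if and only if $WW^{\mathrm T}\preceq U$ for some $U\in\mathcal S_n$ with $\ell_U=0$ on $A_k$.*

(ii) *$(\mathrm D_k)$ takes the value $\beta$ if and only if $c^{\mathrm T}x+\ell_U(x)=\beta$ on $A_k$ for some $U\succeq0$.*

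**Proof.** By Proposition 2(ii), $L_k$ consists exactly of the affine functions that vanish on $A_k$. Substitute this description into (1) and (2). □

Part (ii) identifies $(\mathrm D_k)$ with the Lagrangian dual of (P) restricted to $A_k$. Now let $E_k\subseteq\mathbb R^n$ be the span of the columns of all the matrices $Q(x)$ with $x\in A_k$.

**Lemma 5.** *Suppose that $\alpha$ is finite. If $E_{k+1}=E_k$, and in particular if $A_{k+1}=A_k$, then $(\mathrm D_k)$ takes the value $\alpha$.*

**Proof.** Let $\mathcal E$ be the space of symmetric matrices whose columns lie in $E_k$. The sets

$$\{(Q(x),c^{\mathrm T}x)\mid x\in A_k\}\qquad\text{and}\qquad\{(S,r)\mid S\in\mathcal E,\ S\succeq0,\ r>\alpha\}$$

are nonempty convex subsets of $\mathcal E\times\mathbb R$. They are disjoint by the definition of $\alpha$. So there is a nonzero $(U,t)\in\mathcal E\times\mathbb R$ such that

$$\ell_U(x)+t\,c^{\mathrm T}x\le S\bullet U+tr$$

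for all these $x,S,r$. The right side is therefore bounded below. Letting $r\to\infty$ gives $t\ge0$, and taking large multiples of $vv^{\mathrm T}$ for $S$ gives $v^{\mathrm T}Uv\ge0$ for $v\in E_k$. Since $U$ annihilates $E_k^\perp$, we have $U\succeq0$.

Now put $S=0$ and let $r\downarrow\alpha$. An affine function that is bounded above on an affine subspace is constant there. Hence, for some constant $\beta$,

$$\ell_U(x)+t\,c^{\mathrm T}x=\beta\le t\alpha\qquad\text{for all }x\in A_k. \tag{4}$$

Suppose that $t=0$. Then $U\ne0$. Evaluating (4) at a point of $G$ gives $\beta=0$, so $\ell_U=0$ on $A_k$. A suitably scaled eigenvector of $U$ with positive eigenvalue is a nonzero $u\in E_k$ with $uu^{\mathrm T}\preceq U$. For every unit vector $e$, the matrix $W=ue^{\mathrm T}$ satisfies $WW^{\mathrm T}=uu^{\mathrm T}$, so it lies in $\mathcal W_{k+1}$ by Lemma 4(i). Therefore

$$u^{\mathrm T}Q(x)e=\ell_W(x)=0\qquad\text{for all }x\in A_{k+1}.$$

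Thus $u$ is orthogonal to $E_{k+1}=E_k$, and so to itself. This is a contradiction.

Hence $t>0$, and we may scale $(U,t)$ so that $t=1$. By (4) and Lemma 4(ii), $(\mathrm D_k)$ takes a value $\beta\le\alpha$. Weak duality gives $\beta=\alpha$. □

### 2.5. Strong duality

**Proof of Theorem 1(ii)–(iv).** If (P) and either dual are feasible, then $\alpha$ is finite by weak duality. So assume that $\alpha$ is finite. It suffices to show that $(\mathrm D_m)$ takes the value $\alpha$, and that $(\mathrm D_{m-1})$ takes a value below $\alpha+\varepsilon$ for every $\varepsilon>0$.

Let $j$ be the first index with $A_{j+1}=A_j$. Each strict inclusion between the subspaces in (3) lowers the dimension, so $j\le m$. By Lemmas 5 and 3, $(\mathrm D_k)$ takes the value $\alpha$ for every $k\ge j$. This settles $(\mathrm D_m)$. It also settles $(\mathrm D_{m-1})$ unless $j=m$.

If $j=m$, the dimension drops by exactly one at each of the first $m$ steps. Then $G=A_m$ is a single point $\bar x$, and $A_{m-1}$ is a line through $\bar x$. If $c^{\mathrm T}x$ is constant on this line, apply Lemma 4(ii) with $U=0$. Otherwise, choose $y$ on the line with $c^{\mathrm T}y=\alpha+\varepsilon$. Since $y\notin G$, there is a vector $v$ with

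$$v^{\mathrm T}Q(y)v<0\le v^{\mathrm T}Q(\bar x)v.$$

Scale $v$ so that these two numbers differ by $\varepsilon$. The affine function $c^{\mathrm T}x+v^{\mathrm T}Q(x)v$ then has the same value at $\bar x$ and at $y$, so it is constant on the line. Its value at $y$ is below $\alpha+\varepsilon$. Lemma 4(ii) with $U=vv^{\mathrm T}$ completes the proof. □

## 3. Related results

Two other results of [8] follow quickly. The first is deduced by Ramana's homogenization.

### 3.1. The theorem of the alternative

**Corollary 6** ([8, Theorem 19]). *The set $G$ is empty if and only if there are $U\succeq0$ and $W\in\mathcal W_m$ with $Q^*(U+W)=0$ and $Q_0\bullet(U+W)=-1$.*

**Proof.** The program $\sup\{\tau\mid \tau Q_0-\sum_i x_iQ_i\succeq0\}$ is feasible, and it is bounded exactly when $G=\emptyset$. Homogenization leaves the kernel of $Q^\#$ unchanged, and hence also the spaces $\mathcal W_k$. The new program has $m+1$ variables, and the stated system is the constraint set of its dual with $m$ levels. Apply Theorem 1(ii). □

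### 3.2. The polar of the feasible set

**Corollary 7** ([8, Theorem 12]). *If $0\in G$ and $k\ge m-1$, then*

$$\{c\mid c^{\mathrm T}x\le1\text{ for all }x\in G\}=\{Q^*(U+W)\mid U\succeq0,\ W\in\mathcal W_k,\ Q_0\bullet U\le1\}.$$

**Proof.** Here $Q_0\bullet W=\ell_W(0)=0$. So $c$ belongs to the right side exactly when $(\mathrm D_k)$ takes a value at most $1$. By weak duality this implies $\alpha\le1$. Conversely, let $\alpha\le1$. By Section 2.5, either $(\mathrm D_k)$ takes the value $\alpha$, or $G=\{0\}$. In the second case $\alpha=0$, and $(\mathrm D_k)$ takes a value below $1$. □

## 4. On the number of levels

### 4.1. A bound in terms of the matrix size

Counting the dimensions of $E_k$ in place of $A_k$ gives a bound of the kind found in [4, 7].

**Corollary 8.** *If $\alpha$ is finite, then $(\mathrm D_k)$ takes the value $\alpha$ for every $k\ge\min\{m,n-1\}$.*

**Proof.** By Theorem 1 and Lemma 3, it suffices to treat $k=n-1$. If $E_{j+1}=E_j$ for some $j<n-1$, apply Lemmas 5 and 3. Otherwise the decreasing sequence $E_j$ has $\dim E_{n-1}\le1$. Then $Q(x)=q(x)uu^{\mathrm T}$ on $A_{n-1}$, with $q$ affine and $u$ a unit vector. So (P) is a linear program on $A_{n-1}$ with the single inequality $q(x)\ge0$. Linear programming duality gives $\lambda\ge0$ with $c^{\mathrm T}x+\lambda q(x)=\alpha$ on $A_{n-1}$. Take $U=\lambda uu^{\mathrm T}$ in Lemma 4(ii). □

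### 4.2. Both counts in Theorem 1 are sharp

Attainment in $(\mathrm D_{m-1})$ was left undecided in [8, Section 1.5.1]. Section 2.5 shows that, for finite $\alpha$, it can fail only if $G$ is a single point. The next example shows that it does fail for every $m\ge1$. It uses a chain of squares similar to that in [8, Example 23].

**Example 9.** Maximize $x_m$ subject to

$$Q(x)=\bigoplus_{i=1}^m\begin{bmatrix}1&x_i\\ x_i&x_{i-1}\end{bmatrix}\succeq0,$$

where $\oplus$ is the block diagonal sum and $x_0$ stands for the constant $0$. Then $G=\{0\}$ and $\alpha=0$. If $U\succeq0$ and $\ell_U(0)=0$, then the odd-numbered rows and columns of $U$ vanish, and so

$$\ell_U(x)=\sum_{i=2}^m U_{2i,2i}\,x_{i-1}. \tag{5}$$

We claim that $A_k$ contains $B_k=\{x\mid x_1=\dots=x_k=0\}$ for $0\le k\le m$. This is clear for $k=0$. Assume it for some $k<m$, and let $W\in\mathcal W_{k+1}$ have witness $U$. Then $\ell_U=0$ on $B_k$. By (5), all diagonal entries of $U$ beyond the first $2(k+1)$ vanish, and hence so do the corresponding rows of $W$. Thus $\ell_W$ depends only on $x_1,\dots,x_{k+1}$. Since $\ell_W(0)=0$, it vanishes on $B_{k+1}$. This proves the claim.

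In particular, $A_{m-1}$ contains the $x_m$-axis. By (5), no $U\succeq0$ satisfies $x_m+\ell_U(x)=0$ on this axis. By Lemma 4(ii), $(\mathrm D_{m-1})$ does not attain its optimal value.

Now replace each diagonal entry $1$ by one new variable $\tau$, and keep the objective $x_m$. The new program has $M=m+1$ variables, optimal value $0$, and the same spaces $\mathcal W_k$. A feasible solution of its dual with $M-2$ levels would be a solution of the old $(\mathrm D_{m-1})$ with value $0$. That dual is therefore infeasible. So for every $M\ge2$, the $M-1$ levels of Theorem 1(ii) are needed in general.

## 5. Concluding remarks

The proof shows what the constraint $WW^{\mathrm T}\preceq U$ accomplishes. It turns one implied equation $Q(x)\bullet U=0$ into the equations $Q(x)u=0$ for all $u$ in the range of $U$. Once this rule yields no new equations, ordinary Lagrangian duality is exact on the subspace that remains. The spaces $A_k$ and $E_k$ occur only in the analysis, and the dual is still written down directly from the data.

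## References

[1] J.M. Borwein and H. Wolkowicz, Regularizing the abstract convex program, *J. Math. Anal. Appl.* 83 (1981) 495–530.

[2] S. Boyd and L. Vandenberghe, *Convex Optimization* (Cambridge University Press, Cambridge, 2004).

[3] I. Klep and M. Schweighofer, An exact duality theory for semidefinite programming based on sums of squares, *Math. Oper. Res.* 38 (2013) 569–590.

[4] B.F. Lourenço and G. Pataki, A simplified treatment of Ramana's exact dual for semidefinite programming, arXiv:2205.13596 (2022).

[5] Z.-Q. Luo, J.F. Sturm and S. Zhang, Duality results for conic convex programming, Report 9719/A, Econometric Institute, Erasmus University Rotterdam, 1997.

[6] G. Pataki, Strong duality in conic linear programming: facial reduction and extended duals, in: *Computational and Analytical Mathematics* (Springer, New York, 2013); arXiv:1301.7717.

[7] G. Pataki, A combinatorial approach to Ramana's exact dual for semidefinite programming, arXiv:2510.07271 (2025).

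[8] M.V. Ramana, An exact duality theory for semidefinite programming and its complexity implications, *Math. Programming* 77 (1997) 129–162.

[9] M.V. Ramana, L. Tunçel and H. Wolkowicz, Strong duality for semidefinite programming, *SIAM J. Optim.* 7 (1997) 641–662.

[10] R.T. Rockafellar, *Convex Analysis* (Princeton University Press, Princeton, NJ, 1970).
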